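# Sharp Update Exponents for Event-triggered Control of Nonlinear Systems with Non-oscillatory Center Manifolds

Claude

*Autonomous unpublished manuscript*

**Abstract.** We determine, up to logarithmic factors, how many control updates are needed to implement a feedback that stabilizes a nonlinear system with a center manifold. We assume that the critical linear part is zero, that the reduced system is dissipative of order $p$, and that the state is measured exactly. The held input must stay within the input-to-state stability margin of the feedback. Periodic sampling then needs of the order of $r^{-(p-1)}$ updates to reach accuracy $r$.

Let $q$ be the order of vanishing of the feedback on the center manifold, capped at $p-1$. For a known plant with a hyperbolic controllable part, the optimal exponent is $p-1-q$. Suppose instead that only the Taylor polynomial of degree $p$ and a Gevrey bound of index $s$ are known, and that the controllable part is invertible and unstable. The optimal exponent is then $p-1-\min\{q,p/s\}$. For such analytic plants with $q=p-1$, $O(\log^2(1/r))$ updates suffice, while every self-triggered implementation needs polynomially many.

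**Index Terms.** Event-triggered control, center manifold theory, input-to-state stability, fundamental limits.

## I. Introduction

When processors and channels are shared, each update of an actuator has a cost. Event-triggered control reduces this cost by updating the input only when the state calls for it [2], [3]. The usual guarantee is stability together with a positive lower bound on the inter-event times. This shows that the scheme is no worse than periodic sampling at some rate, but not that it saves anything. The classical proof of a saving, for first-order stochastic systems, gives a constant factor [4].

The question is pressing for systems with center manifolds, because they converge slowly. If the reduced system has order $p$, reaching accuracy $r$ takes a time of order $r^{-(p-1)}$, and periodic sampling uses as many updates.

Saradagi, Muralidharan, Mahindrakar and Tallapragada [1] initiated event-triggered control for these systems. They obtained a positive minimum inter-event time with ultimate boundedness, and with asymptotic stability for a restricted controller structure. They examined two further questions by simulation: how many updates are saved, and what is gained by knowing the center manifold exactly rather than through a Taylor polynomial. This paper answers both questions at the level of exponents.

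Inter-event times are known to grow near the origin for homogeneous closed loops of positive degree [5], but such systems have no unstable linear part. Polynomial convergence with a dwell time is obtained in [6] under a non-degeneracy condition on a control Lyapunov function. Triggering on the slow variables alone is studied in [7], where the fast dynamics is stable. Model learning is used to lengthen inter-event times in [8], and triggers are designed from data in [9]. Time- and event-triggering are compared in terms of bit rates in [10]. To our knowledge, no earlier work gives matching upper and lower bounds on the number of updates in the presence of a center manifold.

The main contributions of this work are the following. They hold for a zero critical linear part and a dissipative reduced system, among deterministic implementations that have a dwell time and respect the stability margin of the feedback.

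1. We find the optimal exponent for plants with unknown Gevrey higher-order terms and an invertible, unstable controllable part. When that part is hyperbolic, exact knowledge of the plant lowers the exponent if and only if $s>p/q$.
2. For such analytic plants with $q=p-1$, we reduce the number of updates from $r^{-(p-1)}$ to $O(\log^2(1/r))$. This covers Examples 1 and 2 of [1].
3. For the same plants, we show that measuring the state only at the updates forces at least $c\,r^{-(p-1)/2}/\sqrt{\log(1/r)}$ of them. Continuous monitoring therefore gives an exponential saving.

These are limits on what is possible. Our implementation uses noise-free measurements and selects models from an infinite-dimensional class, and we make no claim about its computational cost. Several ingredients are borrowed: exponentially accurate slow manifolds, in the manner of Neishtadt [11] (see also [12]), steering onto a repelling slow manifold [13], control with a model consistent with past data [14], and a determinant argument from online learning [15].

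The paper is organized as follows. Section II collects two standard lemmas. Section III sets up the problem and states the results. Section IV treats known plants and open-loop stable plants, and Section V treats unknown unstable plants. Section VI proves the lower bounds and returns to the examples of [1]. Section VII concludes.

## II. Notations and Preliminaries

We write $(y;w)$ for the concatenation of two vectors and $\|\cdot\|$ for the Euclidean norm or an induced norm. The $j$th derivative $D^j$ is normed as a multilinear map. The letters $c$ and $C$ denote positive constants that may change from line to line. They do not depend on the accuracy, on the distance to the origin, or on the member of the class of plants under study.

The first lemma is a form of the two-constants theorem [16].

**Lemma 1.** For $R_0\ge1$ and $\gamma\in(0,1)$, there is $R=R(R_0,\gamma)>R_0$ with the following property. Let $\varphi$ be a vector function, holomorphic on $|t|\le RL$, with $\|\varphi\|\le M_1$ there. Suppose that $\|\varphi\|\le M_0\le M_1$ on an interval $I\subset[-R_0L,R_0L]$ of length $L$. Then $\|\varphi\|\le M_0^{1-\gamma}M_1^{\gamma}$ on $|t|\le R_0L$.

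*Proof.* Let $t_I$ be the midpoint of $I$ and $\omega=2(t-t_I)/L$. The Green function $G=\log|\omega+\sqrt{\omega^2-1}|$ of $\mathbb C\setminus I$ satisfies $\log|\omega|\le G\le\log(2|\omega|+1)$. Since $\log\|\varphi\|$ is subharmonic, the maximum principle gives
$$\log\|\varphi\|\le\log M_0+\frac{G}{\log(2R-2R_0)}\log\frac{M_1}{M_0}.$$
Choose $R$ with $\log(8R_0+1)\le\gamma\log(2R-2R_0)$. ∎

**Lemma 2.** Let $A_0$ have an eigenvalue with positive real part. There are $\lambda>0$ and a norm $\|\cdot\|_*$ such that the following hold on any interval $[t_1,t_2]$, whenever $\bar A(t)$ is piecewise continuous and sufficiently close to $A_0$.

(a) If $\dot\xi=\bar A\xi$ and $\xi(t_1)$ is in the unstable subspace of $A_0$, then $e^{-3\lambda t}\|\xi(t)\|_*$ is nondecreasing.

(b) Every solution satisfies $\|\xi(t)\|\le Ce^{\lambda(t-t_1)}\|\xi(t_1)\|+Ce^{-3\lambda(t_2-t)}\|\xi(t_2)\|$.

(c) The equation $\dot\pi=-\bar A^\top\pi$ has a solution with $\|\pi(t_1)\|=1$ and $\|\pi(t)\|\le Ce^{-3\lambda(t-t_1)}$.

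*Proof.* Split $\xi=\xi_++\xi_0$ along the unstable subspace of $A_0$ and its spectral complement. Take $4\lambda$ below the real parts of the unstable eigenvalues. In suitable norms, $A_0$ expands $\xi_+$ at rate at least $4\lambda$ and $\xi_0$ at rate at most $\lambda/2$. Let $\|\xi\|_*$ be the larger of the two norms.

If $\|\bar A-A_0\|_*\le\lambda/2$, the cone in which $\xi_+$ dominates is forward invariant. The growth rate of $\|\xi\|_*$ is at least $3\lambda$ inside the cone and at most $\lambda$ outside. This proves (a) and (b). For (c), apply (a) to $\bar A^\top$ in reversed time. ∎

## III. Problem Setup

### A. The plant and the controller

Consider a smooth system $\dot x=f(x,u)$ of the form
$$\dot y=\tilde g_1(y,z,u),\qquad \dot z=Az+Bu+\tilde g_2(y,z,u),\tag{1}$$
where $x=(y;z)\in\mathbb R^k\times\mathbb R^d$ and $u\in\mathbb R^m$. The functions $\tilde g_i$ and their first derivatives vanish at the origin. A smooth feedback $K$ with $K(0)=0$ is given. Put $K_z=\partial_zK(0)$.

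**Assumption 1.** The pair $(A,B)$ is controllable and $A_K=A+BK_z$ is Hurwitz. On a center manifold $z=h(y)$ of the closed loop, the reduced system is $\dot y=g(y)+O(\|y\|^{p+1})$. Here $g$ is a homogeneous polynomial of degree $p>1$, and $y^\top g(y)\le-a\|y\|^{p+1}$ for some $a>0$.

This is the smooth version of [1, Assumption 2]. The structure of $K$ is unrestricted, and $h$ may have a linear part.

### B. Approximate knowledge of the center manifold

Let $f_0$, $h^a$ and $\kappa$ be the Taylor polynomials of degree $p$ of $f$, $h$ and $K(y,h(y))$. The polynomials $h^a$, $\kappa$ and $g$ are determined by $f_0$ and $K$ [17]. Define
$$q=\min\{p-1,\ \text{order of vanishing of }\kappa\text{ at }0\}\ge1.$$

Fix $M>0$ and $s\ge1$. The class $\mathcal G_s$ consists of the plants $f_0+\Delta$ on the unit ball such that
$$D^j\Delta(0)=0\quad(j\le p),\qquad \|D^j\Delta\|\le M^{j+1}(j!)^s\quad(j\ge0).\tag{2}$$
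The index $s=1$ corresponds to analytic plants. Throughout, $\mathcal F$ is either $\mathcal G_s$ or a single smooth plant with Taylor polynomial $f_0$.

Put $w=z-h^a(y)$, $v=u-\kappa(y)$ and $e_u=u-K(x)$. The center manifold equation and Taylor's formula give, uniformly over $\mathcal F$ and near the origin,
$$\|\dot y-g(y)\|+\|\dot w-Aw-Bv\|\le C\|(y;w;v)\|\,\|(w;v)\|+C\|y\|^{p+1},\tag{3}$$
$$\|e_u-v+K_zw\|\le C\|x\|\|w\|+C\|y\|^{p+1}.\tag{4}$$

### C. Event-based control and the stability margin

A trigger based on input-to-state stability keeps $e_u$ below a state-dependent margin. We use
$$\|u-K(x)\|\le\sigma\big(\|w\|+\|y\|^{p-1}\big).\tag{5}$$
The asymptotically stabilizing rule in [1, Proposition 3] enforces a tighter bound of this form, with exponent $p+1$. The exponent $p-1$ cannot be lowered in general (Section VI-D).

Let $A_K^\top P+PA_K=-I$ and $W=\sqrt{w^\top Pw}$. For a constant $\beta$ chosen below, define
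$$V=\max\{W,\beta\sigma\|y\|^{p-1}\},\qquad \mathcal T=\{W\le\beta\sigma\|y\|^{p-1}\}.$$

**Proposition 1.** Under Assumption 1, there are $\beta,\sigma_0>0$ such that the following holds for $0<\sigma\le\sigma_0$. Along every trajectory that starts in a small sublevel set $\mathcal D_0$ of $V$ and obeys (5), $V$ decreases to zero. Outside $\mathcal T$ it does so exponentially. The set $\mathcal T$ is forward invariant, and in it
$$\frac{d}{dt}\|y\|\le-\frac a2\|y\|^p,\qquad\|\dot y\|\le C\|y\|^p,\qquad\|u-\kappa(y)\|\le C\sigma\|y\|^{p-1},\tag{6}$$
with $C$ independent of $\sigma$.

*Proof.* Work in $\|x\|\le\sigma$. By (3) and (4), the upper Dini derivative of $W$ satisfies
$$\dot W\le-c_0W+C\|e_u\|+C\|y\|^{p+1}.\tag{7}$$
For small $\sigma$, (5) gives $\dot W\le-\frac{c_0}{2}W+C_0\sigma\|y\|^{p-1}$. Take $\beta=4C_0/c_0$. Then $\dot W\le-\frac{c_0}4W$ outside $\mathcal T$ and on its boundary.

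In $\mathcal T$, (3)–(5) give $\|v\|\le C\sigma\|y\|^{p-1}$ and $\|\dot y-g(y)\|\le C\sigma\|y\|^p$, which implies (6). The logarithmic derivative of $\|y\|^{p-1}$ is $O(\|y\|^{p-1})$ there, so near the origin trajectories cannot leave $\mathcal T$. The claims on $V$ follow. ∎

Thus (5) guarantees local asymptotic stability. From now on $\sigma\in(0,\sigma_0]$ is fixed.

**Definition 1.** An *implementation* is a deterministic causal rule that observes $x(\cdot)$, selects event times $0=t_0<t_1<\cdots$ and values $u_i$, and applies $u=u_i$ on $[t_i,t_{i+1})$. It is *self-triggered* if $u_i$ and $t_{i+1}$ depend only on $x(t_0),\dots,x(t_i)$.

An implementation is *admissible for $\mathcal F$* if, for all $f\in\mathcal F$ and all $x(0)$ in a neighbourhood $\mathcal D\subset\mathcal D_0$ of the origin, (5) always holds and the inter-event times have a common positive lower bound. Its *update count* is
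$$N(r)=\sup_{f\in\mathcal F,\ x(0)\in\mathcal D}\#\{i:\|x(t_i)\|\ge r\}.$$

The rule may depend on $\mathcal F$, but it is not told which member is the true plant. The held values need not be samples of $K$.

### D. Main results

**Theorem 1.** Let Assumption 1 hold, and let $\mathcal F$, $A$ and $\nu$ be as in one row of the table.

| Case | Class $\mathcal F$ | Matrix $A$ | $\nu$ |
|---|---|---|---|
| (i) | one known smooth plant | no eigenvalue on the imaginary axis | $q$ |
| (ii) | $\mathcal G_s$ | Hurwitz | $q$ |
| (iii) | $\mathcal G_s$ | invertible, with an eigenvalue of positive real part | $\min\{q,p/s\}$ |

Put $\alpha=p-1-\nu$. Some admissible implementation satisfies
$$N(r)\le Cr^{-\alpha}\log^2(1/r)\tag{8}$$
for all small $r$. Every admissible implementation satisfies $N(r)\ge c\,r^{-\alpha}$ for all small $r$.

**Theorem 2.** Let Assumption 1 hold, let $s\ge1$, and let $A$ have an eigenvalue with positive real part. Every self-triggered implementation that is admissible for $\mathcal G_s$ satisfies, for all small $r$,
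$$N(r)\ge\frac{c\,r^{-(p-1)/2}}{\sqrt{\log(1/r)}}.$$

The upper bounds in Theorem 1 follow from Propositions 2–4, and the lower bounds from Propositions 5 and 6.

## IV. Event-triggered Control

Our implementations alternate between a short period of periodic sampling and a long period with few events.

### A. Settling by periodic sampling

Apply $u=K(x(t_i))$ with a small period $T_s$. The function $\Omega(x)=\|w\|+\|y\|^p$ is Lipschitz, and $\|f(x,K(x))\|\le C\Omega(x)$ by (3) and (4). On a sampling interval, Gronwall's inequality gives $\|x(t)-x(t_i)\|\le CT_s\Omega(x(t_i))$. For small $T_s$ it follows that $\Omega(x(t_i))\le2\Omega(x(t))$, and then that $\|e_u\|\le\sigma\Omega(x)$.

Hence (5) holds, and (7) gives $\dot W\le-cW+C\|y\|^p$. From a point of $\mathcal T$, the state therefore reaches
$$\|w\|\le C\|y\|^p\tag{9}$$
after $O(\log(1/\|y\|))$ samples. Meanwhile $\|y\|$ changes by less than a factor of two.

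### B. Rescaling near a settled state

Let (9) hold at $y=y_0$, and put $\varrho=\|y_0\|$. For $0<\nu\le q$ and a small constant $\theta$, define
$$l_y=\theta^2\varrho^{p-\nu},\qquad l_w=\theta\varrho^{p-\min\{1,\nu\}},$$
$$y=y_0+l_y\bar y,\qquad w=l_w\bar w,\qquad u=\kappa(y_0)+l_w\bar u.$$
Let $\mathcal Q$ be the box $\|\bar y\|,\|\bar w\|,\|\bar u\|\le1$.

We have $l_y\le\theta^2\varrho$ and $l_w\le\theta\varrho^{p-1}$. On $\mathcal Q$,
$$\|\kappa(y)-\kappa(y_0)\|\le C\varrho^{q-1}l_y\le C\theta l_w.$$
By (4), $\|e_u\|\le C\theta\varrho^{p-1}$ on $\mathcal Q$ for small $\varrho$. So *the margin (5) holds on all of $\mathcal Q$* when $\theta$ is small.

By (3), the scaled plant is
$$\dot{\bar y}=F_1,\qquad\dot{\bar w}=A\bar w+B\bar u+F_2,\qquad\|F_1\|\le\varepsilon,\quad\|F_2\|\le\eta\ \text{ on }\mathcal Q,\tag{10}$$
with $\varepsilon=C\theta^{-2}\varrho^\nu$. Any $\eta>0$ can be achieved by taking $\theta$ small and then $\varrho$ small, because $\|F_2\|\le C\theta+C\varrho/\theta$. For small $\varrho$ we also have $\varepsilon\le\eta$, and the initial state satisfies $\bar y=0$ and $\|\bar w\|\le\eta$.

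A *holding rule* is a causal rule that, for every plant in $\mathcal F$, keeps $(\bar y;\bar w;\bar u)$ in $\mathcal Q$ for a time at least $c/\varepsilon$ from such an initial state. It may use at most $C\log(1/\varepsilon)$ events, with a uniform positive spacing.

**Proposition 2.** If, for some small $\theta$, a holding rule exists at every sufficiently small $y_0\ne0$, then some admissible implementation satisfies (8).

*Proof.* Let $\mathcal D$ be a small sublevel set of $V$. Sample periodically until a sample lies in $\mathcal T$. Until then $V$ decays exponentially and $\|x\|\le CV^{1/(p-1)}$, so only $O(\log(1/r))$ of these events have $\|x\|\ge r$.

Next, repeat a cycle that consists of settling followed by the holding rule. The margin (5) holds throughout. A cycle that starts at $\|y\|=\varrho$ lasts at least $c\varrho^{-\nu}$ and uses $O(\log(1/\varrho))$ events. By (6), $\|y\|$ is halved within time $C\varrho^{1-p}$, hence within $C\varrho^{-\alpha}$ cycles. Summing over dyadic $\varrho\ge cr$ gives (8). ∎

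### C. Known plants and open-loop stable plants

**Proposition 3.** In cases (i) and (ii) of Theorem 1, a holding rule exists with $\nu=q$.

*Proof.* In case (ii), take $\bar u=0$. Then $\|\bar w\|\le C\eta<1$ and $\|\bar y\|\le1$ on $[0,1/\varepsilon]$.

In case (i), let $\Pi_-$ and $\Pi_+$ be the stable and unstable projections of $A$. For a bounded function $\varphi$, put
$$w_\varphi(t)=\int_0^te^{A(t-t')}\Pi_-\varphi(t')\,dt'-\int_t^{1/\varepsilon}e^{A(t-t')}\Pi_+\varphi(t')\,dt'.$$
By controllability, $d$ input steps of a fixed small length steer $\dot w=Aw+Bu$ from $\bar w(0)-w_\varphi(0)$ to zero. The step values are linear in this vector, and the input is zero afterwards.

Adding $w_\varphi$ gives a solution of $\dot{\bar w}=A\bar w+B\bar u+\varphi$ with the required initial value. It satisfies $\|\bar w\|+\|\bar u\|\le C(\eta+\sup\|\varphi\|)$, uniformly in $\varepsilon$.

Now take continuous functions $\bar y,\bar w$ and $d$ step values, all bounded by one. Evaluate $F_1$ and $F_2$ on them. Return $\int_0^tF_1$ together with the solution and step values just constructed for $\varphi=F_2$. For small $\eta$ this is a compact continuous map of a closed convex set into itself. Schauder's theorem gives a fixed point. Since the plant is known, the rule can apply the corresponding input. ∎

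## V. Event-triggered Control with Approximate Knowledge of the Center Manifold

The manifold that matters during a hold is the slow manifold of the plant *with its input frozen*. A state at distance $e^{-\ell}$ from it can be left alone for a time of order $\ell$. The known Taylor polynomial locates it only up to a power of $\varrho$, whereas we need $\ell$ of order $1/\varepsilon$. We show that a bounded number of events multiplies $\ell$ by $3/2$, even though the plant is unknown.

### A. Holomorphic approximation of the plant

Let $\nu=\min\{q,p/s\}$ and $f=f_0+\Delta\in\mathcal G_s$. In the original coordinates, the complex version of $\mathcal Q$ lies within $C\theta\varrho^{p-\nu}$ of the point $(y_0;h^a(y_0);\kappa(y_0))$. Replace $\Delta$ by its Taylor polynomial of degree $n-1$ at this point, where $n=\lceil\varrho^{-\nu}\rceil$.

By (2), the term of degree $j$ is at most $M(C\theta\varrho^{p-\nu}j^{s-1})^j$ on the complex box. For $j\le n$, the bracket is at most $C\theta\varrho^{p-\nu s}$. This is below $e^{-2}$ for small $\theta$, since $\nu s\le p$. Three bounds follow.

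- The terms with $j>p$ are at most $M(C\varrho j^{s-1})^{p+1}e^{-2(j-p-1)}$, so they sum to $O(\varrho^{p+1})$.
- The terms with $j\le p$ are $O(\varrho^{p+1})$, because $D^j\Delta=O(\varrho^{p+1-j})$ at the expansion point.
- The remainder on the real box is at most $Me^{-2n}$. After scaling it is at most $e^{-1/\varepsilon}$, for small $\varrho$.

For the polynomial $f_0$, estimate (3) also holds at complex points. Hence the approximating field satisfies (10) on the complex box, after enlarging the constant in $\varepsilon$.

For the rest of this section we drop the bars and write $X=(y;w;u)$. Between events a scaled plant is $\dot X=\phi(X)$, with last component zero. We have shown that each $\phi$ is within $e^{-1/\varepsilon}$ of a holomorphic field $\tilde\phi$ of the form (10), real at real points. Constants now depend only on $A$, $B$ and $k$. In particular, they do not depend on $\eta$ once it is small.

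### B. The slow manifold for a frozen input

**Lemma 3.** Let $A$ be invertible and let $\varepsilon\le\eta$ be small. After changing $\tilde\phi$ by at most $e^{-c/\varepsilon}$, there is a holomorphic $H(y,u)=-A^{-1}Bu+O(\eta)$ such that $\zeta_\phi(X)=w-H(y,u)$ satisfies
$$D\zeta_\phi\,\tilde\phi=\mathcal A_\phi\,\zeta_\phi,\qquad\mathcal A_\phi(X)=A+O(\eta),\qquad\partial_u\zeta_\phi=A^{-1}B+O(\eta)\tag{11}$$
on a fixed complex ball $\|X\|<b$ inside the box. On this ball, $\tilde\phi$, $\zeta_\phi$, $\mathcal A_\phi^{\pm1}$ and their first two derivatives are bounded by $C$.

*Proof.* Fix $u_*\le1/2$ with $\|A^{-1}B\|u_*\le1/8$. Put $H_0=-A^{-1}Bu$ and $H_{j+1}=H_j-A^{-1}\mathcal R_j$, where
$$\mathcal R_j=AH_j+Bu+F_2(y,H_j,u)-\partial_yH_j\,F_1(y,H_j,u).$$
Suppressing $y$ and $u$, we have
$$\mathcal R_{j+1}=F_2(H_{j+1})-F_2(H_j)-\partial_y(H_{j+1}-H_j)F_1(H_{j+1})-\partial_yH_j\big[F_1(H_{j+1})-F_1(H_j)\big].$$

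We claim that $\|\mathcal R_j\|\le2^{-j}\eta$ for $\|y\|<1-j\Lambda\varepsilon$ and $\|u\|<u_*$, where $\Lambda$ is a large constant. This is true for $j=0$. If it holds up to $j$, then $H_j$ and $H_{j+1}$ are within $2\|A^{-1}\|\eta$ of $H_0$, and so have norm at most $1/4$. Cauchy's estimates on the next domain give
$$\|\mathcal R_{j+1}\|\le(2\eta+3/\Lambda)\|A^{-1}\|2^{-j}\eta\le2^{-j-1}\eta.$$

Take $j=\lfloor1/(2\Lambda\varepsilon)\rfloor$ and $H=H_j$, and subtract $\mathcal R_j$ from $F_2$. The graph $w=H(y,u)$ is then invariant, and the identity in (11) holds with
$$\mathcal A_\phi=A+\int_0^1(\partial_wF_2-\partial_yH\,\partial_wF_1)(y,H+t\zeta_\phi,u)\,dt.$$
The remaining bounds follow from Cauchy's estimates with $b=u_*/2$. ∎

From now on $\tilde\phi$ is the modified field, so that
$$\|\phi-\tilde\phi\|\le Ce^{-c/\varepsilon}\tag{12}$$
at real points of the ball.

A *slow curve* of $\phi$ is a solution of $\dot X=\tilde\phi(X)$ in $\{\zeta_\phi=0\}$. Its speed is at most $C\varepsilon$. If it has norm at most $b/2$ at time $t'$, it therefore extends holomorphically to $|t-t'|\le c/\varepsilon$ and stays in the ball. The slow curve *attached to* $X$ is the one through $X-(0;\zeta_\phi(X);0)$.

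### C. Locating the manifold with few events

Call a plant of the class *consistent* at time $t$ if it reproduces the trajectory recorded since the holding rule began. The true plant is always consistent. Define
$$Z(t)=\sup\{\|\zeta_\phi(X(t))\|:\phi\text{ is consistent at time }t\}.$$

**Lemma 4.** There are constants $\ell_0$ and $c_1$ with the following property. Let $\ell_0\le\ell\le c_1/\varepsilon$ and $\delta=e^{-\ell}$. Suppose that $\|X\|\le b/4$ and $Z\le\delta$ at some time. Then a causal rule achieves $Z\le\delta^{3/2}$ with at most $C$ events, each followed by a hold of length at least one. Meanwhile $X$ moves by at most $C\varepsilon\ell+\delta^{1/2}$.

*Proof.* Put
$$\gamma=1/20,\qquad n_*=1+k+d+m,\qquad J=10(4n_*+1),\qquad L=\mu\ell.$$
The symbol $\lesssim$ means an inequality up to a factor $Ce^{CL}$, with $C$ independent of $\mu$ and $\ell$. It is used a bounded number of times.

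We choose $\mu$ small and then $\ell_0$ large, so that each such factor is at most $\delta^{-\gamma}$, $L\ge1$ and $2dJL\le\ell$. Finally we choose $c_1$ small, so that the error in (12) is at most $C\delta^2$ and all complex discs below lie within the domains of the slow curves.

The rule performs at most $J$ *rounds*. Each round consists of $d$ *segments* on which the input is constant. The estimates below keep all real curves within $C\varepsilon\ell+\delta^{1/2}$ of the initial point, hence in $\|X\|\le b/2$.

*Step 1: one round.* Suppose that $Z\lesssim\delta$ at the start of the round, taken as time zero. Choose a consistent plant $\psi$, called the model. Let $\Gamma$ be its slow curve attached to $X(0)$, and let $\dot\Psi=\mathcal A_\psi(\Gamma)\Psi$ with $\Psi(0)=I$. Form the $d\times md$ matrix
$$S(T)=\big[\Psi(jT)^{-1}\,\partial_u\zeta_\psi(\Gamma(jT))\big]_{j=0}^{d-1}.$$

Fix $T_1\in(0,1]$ such that $(e^{-T_1A},A^{-1}B)$ is controllable. By (11), $\det(SS^\top)(T_1)\ge c$ for small $\eta$. This determinant is holomorphic in $T$, with modulus $\lesssim1$ on $|T|\le R(2,\frac12)L$. By Lemma 1, its maximum on $[L,2L]$ is at least $ce^{-CL}$. So there is $T\in[L,2L]$ for which $S(T)$ has a right inverse of norm $\lesssim1$.

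Solve
$$S(T)(v_0;\dots;v_{d-1})=-\zeta_\psi(X(0)),\qquad\|v_j\|\lesssim\delta.\tag{13}$$
Add $v_j$ to the input at time $jT$, and end the round at time $dT$.

Let $\hat X$ be the solution of $\tilde\psi$ from $X(0)$ under this input. Gronwall's inequality gives $\|\hat X-\Gamma\|\lesssim\delta$. Up to errors $\lesssim\delta^2$, the function $\zeta_\psi(\hat X)$ solves $\dot\zeta=\mathcal A_\psi(\Gamma)\zeta$ and jumps by $\partial_u\zeta_\psi(\Gamma(jT))v_j$. By (13), its norm after the last jump is $\lesssim\delta^2$. Hence the model has a slow curve $\hat\Gamma$ with
$$\|\hat X-\hat\Gamma\|\lesssim\delta^2\quad\text{on the last segment.}\tag{14}$$

For every consistent $\phi$, (11) and (12) give, between events,
$$\Big\|\frac d{dt}\zeta_\phi(X)\Big\|\le C\|\zeta_\phi(X)\|+Ce^{-c/\varepsilon}.\tag{15}$$
The jumps of $\zeta_\phi(X)$ are $\lesssim\delta$. So $Z\lesssim\delta$ at the end of the round, and another round can begin.

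Call the round *successful* if, on all its segments,
$$\|\dot X-\tilde\psi(X)\|\le\delta^{2-4\gamma}.\tag{16}$$
This can be read from the recorded trajectory. The rule stops after the first successful round.

*Step 2: one of the first $J$ rounds is successful.* Suppose not, so that all $J$ rounds are performed. Measure time from the start of the first round. Let $\phi$ be the true plant, $\Gamma$ its slow curve attached to $X(0)$, and $\Phi$ the fundamental matrix of the variational equation of $\tilde\phi$ along $\Gamma$.

We have $\|X-\Gamma\|\lesssim\delta$ throughout. For each segment $I_i$ there is therefore a constant vector $\xi_i$, with $\|\xi_i\|\le1$, such that
$$\|X(t)-\Gamma(t)-\Phi(t)\xi_i\|\lesssim\delta^2\qquad(t\in I_i).\tag{17}$$
Put $\omega_i=(1;\xi_i)\in\mathbb R^{n_*}$. Let $G_j=\delta^4I+\sum\omega_i\omega_i^\top$, where the sum runs over the segments of the first $j$ rounds.

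If round $j$ has a segment with $\omega_i^\top G_{j-1}^{-1}\omega_i>\delta^{-2\gamma}$, then $\det G_j\ge\delta^{-2\gamma}\det G_{j-1}$. If this happened in every round, we would get
$$\delta^{-1}=\delta^{4n_*-2\gamma J}\le\det G_J\le(1+2dJ)^{n_*},$$
which is false for large $\ell_0$. Fix a round $j$ in which it does not happen.

For a segment $I_i$ of this round, put $o=G_{j-1}^{-1}\omega_i$. With $l$ running over the segments of earlier rounds,
$$\omega_i=\sum_l(\omega_l^\top o)\,\omega_l+\delta^4o,\qquad|\omega_l^\top o|\le\delta^{-\gamma},\qquad\|\delta^4o\|\le\delta^{2-\gamma}.\tag{18}$$
The two bounds follow from $o^\top G_{j-1}o\le\delta^{-2\gamma}$.

Let $\psi$ be the model of round $j$. Put $U=\tilde\phi-\tilde\psi$ and
$$\mathcal L(t)=\big[\,U(\Gamma(t))\quad DU(\Gamma(t))\Phi(t)\,\big].$$
By (17), on every segment $I_i$,
$$\|U(X(t))-\mathcal L(t)\omega_i\|\lesssim\delta^2.\tag{19}$$

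On a segment $I_l$ of an earlier round, consistency gives $\phi(X)=\psi(X)$. By (12) and (19), $\|\mathcal L\omega_l\|\lesssim\delta^2$ there. The function $\mathcal L$ is holomorphic, with norm $\lesssim1$ on $|t|\le R(2dJ,\gamma)L$. Lemma 1 therefore gives $\|\mathcal L\omega_l\|\lesssim\delta^{2-2\gamma}$ during all $J$ rounds.

By (18), $\|\mathcal L\omega_i\|\lesssim\delta^{2-3\gamma}$ for each segment of round $j$. With (19) and (12), this proves (16) for round $j$, a contradiction.

*Step 3: success implies $Z\le\delta^{3/2}$.* Put the time origin at the end of the successful round, and let $\psi$ be its model. Let $\phi$ be any plant consistent at that time, and put $U=\tilde\phi-\tilde\psi$. By (12), (14), (16) and Gronwall's inequality,
$$\|X-\hat\Gamma\|+\|U(\hat\Gamma)\|\le\delta^{2-5\gamma}\quad\text{on the last segment.}\tag{20}$$

Let $C_1\ge1$ bound $\|\mathcal A_\phi^{-1}\|$. Because $\hat\Gamma$ is slow, $U(\hat\Gamma)$ is holomorphic and bounded by $C$ on the whole disc $|t|\le c/\varepsilon$. Lemma 1, with $R_0=9C_1/\mu$, yields
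$$\|U(\hat\Gamma(t))\|\le C\delta^{2-7\gamma}\qquad(|t|\le9C_1\ell).$$

By (11), the function $\varphi=\zeta_\phi(\hat\Gamma)$ satisfies
$$\mathcal A_\phi(\hat\Gamma)\varphi=\dot\varphi+D\zeta_\phi(\hat\Gamma)\,U(\hat\Gamma).$$
Write $\bar\varphi(\rho)=\sup_{|t|\le\rho}\|\varphi\|$. Cauchy's estimate for $\dot\varphi$ gives
$$\bar\varphi(\rho)\le\tfrac13\bar\varphi(\rho+3C_1)+C\delta^{2-7\gamma}\qquad(\rho\le9C_1\ell).$$
Iterating $\lceil2\ell\rceil$ times from $\rho=0$ gives $\|\varphi(0)\|\le C\delta^{2-7\gamma}$. By (20),
$$\|\zeta_\phi(X(0))\|\le C\delta^{2-7\gamma}\le\delta^{3/2}.$$
This holds for every consistent $\phi$. At most $dJ$ events have been used. ∎

**Proposition 4.** Under Assumption 1, if $A$ is invertible, a holding rule exists for $\mathcal G_s$ with $\nu=\min\{q,p/s\}$.

*Proof.* Start with scaled input $u=0$. Setting this value and adding the first increment count as one event. Initially $\|X\|\le\eta$ and $Z\le C\eta$. The constant $\ell_0$ does not depend on $\eta$, so we may choose $\eta$ last, with $C\eta\le e^{-\ell_0}$.

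Apply Lemma 4 with $\ell_i=(3/2)^i\ell_0$ as long as $\ell_i\le c_1/\varepsilon$. This uses $O(\log(1/\varepsilon))$ events. The total displacement is at most $3Cc_1+\sum_ie^{-\ell_i/2}$. It is below $b/8$ after decreasing $c_1$ and increasing $\ell_0$, so the lemma remains applicable.

At the end, $Z\le e^{-c_1/\varepsilon}$. Now hold the input for time $c_2/\varepsilon$, with $c_2$ small. By (15), $\zeta_\phi(X)$ remains exponentially small for the true plant, while $y$ moves by at most $c_2$. Thus $X$ stays in $\mathcal Q$. ∎

**Remark 1.** The rule does not identify the plant. It learns only what it needs along one slow curve. The length of the segments is used in Step 3, where agreement over a time $\mu\ell$ is extended to the much longer time that determines the manifold to the required accuracy.

## VI. Need for Updates and for Continuous Monitoring

Throughout this section, Assumption 1 holds and $A$ need not be invertible. All trajectories start with $w=0$, so they lie in $\mathcal T$ and obey (6).

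### A. Updates forced by the feedback

**Proposition 5.** Every admissible implementation satisfies $N(r)\ge c\,r^{-(p-1-q)}$ for small $r$.

*Proof.* For $q=p-1$, the event at time zero suffices. Otherwise $\kappa$ has a nonzero homogeneous part of degree $q$. Start at $y=\Lambda r\hat y$, where this part does not vanish at the unit vector $\hat y$, and $\Lambda$ is a large constant.

Before $\|y\|$ reaches $r$, the value $\kappa(y)$ changes by at least $r^q$. By the last inequality in (6), it changes by at most $Cr^{p-1}$ while $u$ is constant. The bound follows. ∎

### B. Updates forced by the unknown terms

**Proposition 6.** Let $A$ have an eigenvalue with positive real part, and let $p/s<q$. Every implementation admissible for $\mathcal G_s$ satisfies $N(r)\ge c\,r^{-(p-1-p/s)}$ for small $r$.

*Proof.* We choose large constants $\Lambda_0$, $\Lambda_1$ and $\Lambda$, in this order. The constants $C$ below do not depend on them. Put $\tau=\Lambda_0r^{-p/s}$. The hypothesis gives $s>1$ and $r^p\tau=o(r)$.

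Start at $\|y\|=2r$. For every plant, $\|y\|\ge r$ on $[0,cr^{1-p}]$. Divide this interval into windows of length $\Lambda\tau$. Beginning with $f_0$, we modify the plant once per window, if necessary, so that every window contains an event. Each modification is supported in the open shell swept by $\|y\|$ during its window. The supports are then disjoint, and by causality later modifications do not affect earlier windows.

Suppose that the current plant $f$ has no event in a window, written as $(0,\Lambda\tau]$.

*Direction of the perturbation.* Let $\bar A(t)=\partial_xf(x(t),u)$, which is close to $\operatorname{diag}(0,A)$. Take $\pi$ from Lemma 2(c) on this window. Then $\|\pi(t)\|\ge e^{-Ct}$, and $\pi/\|\pi\|$ is $C$-Lipschitz in time.

Put $y_1=y(\tau)$ and
$$\vartheta(y)=-\frac{y_1^\top(y-y_1)}{r^p\|y_1\|}.$$
By (6), $c\le\dot\vartheta\le C$ on $[0,2\tau]$. On that interval, $\pi/\|\pi\|$ is thus a $C$-Lipschitz function of $\vartheta$. Extend it by constants to $\mathbb R$. Convolve it with a sufficiently concentrated real Schwartz kernel that has integral one and a compactly supported Fourier transform. By Bernstein's inequality, the result $Q$ satisfies
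$$\|Q^{(j)}\|\le C^{j+1},\qquad\pi(t)^\top Q(\vartheta(y(t)))\ge\tfrac12\|\pi(t)\|\quad(0\le t\le2\tau).\tag{21}$$

*The cutoff.* Let $\rho_i=c\,\tau^{s-1}/\max\{\tau,i\}^s$, with $c$ so small that $\sum_{i\ge1}\rho_i\le a/16$. As in [18, Section 1.4], convolve the indicator of the ball of radius $a/8$ in $\mathbb R^k$ with dilates of a fixed mollifier, of radii $\rho_1,\rho_2,\dots$.

The result $\chi$ takes values in $[0,1]$. It equals one on the ball of radius $a/16$ and vanishes outside the ball of radius $a/4$. Placing one derivative on each of the first $j$ mollifiers gives $\|D^j\chi\|\le C^j/(\rho_1\cdots\rho_j)$.

Define
$$\Delta(y)=\delta\,\chi\Big(\frac{y-y_1}{r^p\tau}\Big)Q(\vartheta(y)),\qquad\delta=e^{-\Lambda_1\tau}.$$
Since $r^{-p}=(\tau/\Lambda_0)^s$, Leibniz's rule gives
$$\|D^j\Delta\|\le C\delta\,(C\Lambda_0^{-s})^j\prod_{i=1}^j\max\{\tau,i\}^s\le C\delta e^{s\tau}(C\Lambda_0^{-s})^j(j!)^s.$$
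So (2) holds for large $\Lambda_0$ and $\Lambda_1$. By (6), the support of $\Delta$ lies in $\|y(2\tau)\|<\|y\|<\|y(0)\|$, at distance at least $ar^p\tau/4$ from both boundaries. It misses the earlier supports, and hence $f+\Delta\in\mathcal G_s$.

*The perturbation forces an event.* Let $x'$ be the trajectory of $f+\Delta$. It agrees with $x$ up to the start of the window. Suppose that it too has no event in the window. The two inputs are then equal, and $\xi=x'-x$ satisfies
$$\dot\xi=\bar A\xi+\Delta(y')+O(\|\xi\|^2),\qquad\xi(0)=0.$$
On $[0,2\tau]$ we have $\|\xi\|\le\delta e^{C\tau}$. For large $\Lambda_1$, $y'$ has therefore passed the support of $\Delta$ by time $2\tau$, and by (6) it does not return.

After that time, both trajectories solve $\dot x=f(x,u)$ and stay within $Cr$ of the origin. Lemma 2(b), applied with the mean value of $\partial_xf$, gives on the whole window
$$\|\xi(t)\|\le\delta e^{C\tau}e^{\lambda t}+Ce^{-3\lambda(\Lambda\tau-t)}.$$
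Integrating $\frac d{dt}(\pi^\top\xi)=\pi^\top\Delta(y')+O(\|\pi\|\|\xi\|^2)$ over the window yields
$$\int_0^{2\tau}\pi^\top\Delta(y')\,dt\le\delta^2e^{C\tau}+Ce^{-3\lambda\Lambda\tau}.$$

Replacing $y'$ by $y$ changes the integral by at most $\delta^2e^{C\tau}$. By (21), the new integrand is nonnegative, and $\chi=1$ for a time at least $c\tau$. Hence
$$\delta e^{-C\tau}\le2\delta^2e^{C\tau}+Ce^{-3\lambda\Lambda\tau}.$$
This is false for large $\Lambda_1$ and then large $\Lambda$. So $x'$ has an event in the window.

Finally, the support of $\Delta$ is within $Cr^p\tau$ of the sphere of radius $\|y(0)\|$, while $\|y'\|$ decreases by at least $a\Lambda r^p\tau/2$ during the window. For large $\Lambda$, the support lies in the shell swept by the new trajectory, as the induction requires. There are at least $c\,r^{1-p}/(\Lambda\tau)$ windows, which proves the bound. ∎

This completes the proof of Theorem 1.

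### C. Self-triggered implementations

*Proof of Theorem 2.* Run the implementation on $f_0$ from $\|y\|=2r$. Let $T\ge cr^{1-p}$ be the time at which $\|y\|=r$, and let $n\le N(r)$ be the number of events in $[0,T]$. The input is constant on some interval $[t_j,t^*)\subset[0,T]$ of length $\tau\ge T/n$. We show that $\tau\le Cn\log(1/r)$, which proves the theorem.

Apply the same input to $f_0$ from an initial state displaced along a fixed unstable direction of $\operatorname{diag}(0,A)$. Call the solution $x+\xi$. Lemma 2(a) applies as long as $\|\xi\|_*\le2\varsigma$, where $\varsigma$ is a small constant independent of $r$.

The time at which $\|\xi\|_*$ reaches $\varsigma$ depends continuously on the size of the displacement, and ranges over $(0,\infty)$. Choose the displacement so that this time is $t^*$. Then $\|\xi(t_i)\|\le Ce^{-3\lambda\tau}$ for $i\le j$.

Write $y_i=y(t_i)$ and define the polynomial map
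$$\Theta(x)=x+\sum_{i\le j}\xi(t_i)\Big(\frac{y^\top y}{y_i^\top y_i}\Big)^p\prod_{l\le j,\ l\ne i}\frac{y^\top y-y_l^\top y_l}{y_i^\top y_i-y_l^\top y_l}.$$
It satisfies $\Theta(x(t_i))=x(t_i)+\xi(t_i)$ for $i\le j$. By (6) and the dwell time, the denominators in the product have modulus at least $cr^{p+1}$. On any fixed complex ball,
$$\|\Theta(x)-x\|\le e^{-3\lambda\tau}r^{-Cn}.$$

Suppose that $\tau$ exceeds a large multiple of $n\log(1/r)$, so that this bound is below $r$. Then $\Theta$ is injective on the unit ball. The plant
$$f'(x,u)=D\Theta(x)^{-1}f_0(\Theta(x),u)$$
is holomorphic and within $O(r)$ of $f_0$ on a fixed complex ball, whose radius we take large in terms of $M$. It has Taylor polynomial $f_0$, because $\Theta(x)-x=O(\|y\|^{2p})$. By Cauchy's estimates, $f'\in\mathcal G_1\subset\mathcal G_s$ for small $r$.

Run the implementation on $f'$ from $x(0)$, and call the trajectory $x'$. While the inputs of the two runs agree, $\Theta(x')=x+\xi$. Injectivity then gives $x'(t_i)=x(t_i)$. By induction on $i\le j$, the self-triggered rule sees the same samples and makes the same decisions up to $t^*$.

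Therefore $\Theta(x'(t^*))=x(t^*)+\xi(t^*)$. The right side has norm at least $c\varsigma-Cr$. The left side is $O(r)$ by admissibility and Proposition 1. This is a contradiction for small $r$. ∎

### D. Examples

Example 1 of [1] is
$$\dot y=-yz,\qquad\dot z=z+u+y^2-2z^2,\qquad K=-2z.$$
Here $A=1$, $h=y^2$, $\kappa=-2y^2$ and $g=-y^3$. Every point $(y,z,u)=(y,0,-y^2)$ is an equilibrium with $|e_u|=y^2$. A margin with exponent below $p-1=2$ would admit these equilibria, and so would not guarantee asymptotic stability.

In Example 2 of [1], $A$ has eigenvalues $1$ and $2$, $\kappa=5y^2$ and $g=-5y^3$. Both examples thus have $p=3$ and $q=2$. Take either one as $f_0$, and add unknown terms of order four and higher.

| Implementation and class | Updates to reach accuracy $r$ |
|---|---|
| Periodic | order $r^{-2}$ |
| Self-triggered, any $s\ge1$ | at least $c\,r^{-1}/\sqrt{\log(1/r)}$ |
| Best event-triggered, $s>3/2$ | $r^{-(2-3/s)}$, up to a factor $\log^2(1/r)$ |
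| Best event-triggered, $1\le s\le3/2$ | at most $C\log^2(1/r)$ |

For small $\sigma$, (6) gives $|u-\kappa(y)|\le|\kappa(y)|/2$ in these examples. One held value then serves only while $|y|$ changes by a bounded factor, so at least $c\log(1/r)$ updates are necessary.

**Remark 2.** The controller structure in [1, Assumption 1] gives $\kappa=O(\|y\|^2)$. With a cubic reduced system, it therefore always gives $q=p-1$. The mobile inverted pendulum of [1] has a singular matrix $A$, so our upper bounds do not cover it.

## VII. Conclusions

For systems with a zero critical linear part and a dissipative reduced system, we determined the optimal exponent of the number of updates within the input-to-state stability margin, in the three cases of Theorem 1. At distance $\varrho$ from the origin, the motion of the feedback along the center manifold limits the useful holding time to order $\varrho^{-q}$. For an unstable plant, unknown Gevrey terms limit it to order $\varrho^{-p/s}$. When the controllable part is invertible, there is no other obstruction beyond logarithmic factors. Attaining the polylogarithmic count for an unknown unstable plant requires monitoring between the updates.

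Several questions remain open: the exact power of the logarithm, the optimal exponent for self-triggered rules, singular controllable parts, and the effect of measurement noise.
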